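\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Global Convergence of ADAM at the Optimal Accelerated Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ADAM is the standard optimizer for deep neural networks, but its known global guarantees on smooth non-convex functions do not improve on the order $\delta^{-2}$ that gradient descent needs to reach a gradient of norm $\delta$. We prove that ADAM is an accelerated method. In batch mode, with suitable constant hyperparameters and from any starting point, all but $\tilde O(\delta^{-7/4})$ of its iterates have gradient norm at most $\delta$. The objective only has to be bounded below with Lipschitz gradient and Hessian. No restart, clipping, randomization or averaging is added to the algorithm. If the Lipschitz constant of the Hessian refers to the maximum norm of the weights, the bound is free of the dimension, and it is optimal up to logarithms among all zero-respecting methods. A variant with one shared second moment is optimal, up to logarithms, among all deterministic first-order methods on the usual Euclidean class. RMSProp, AdaGrad and AdaDelta need $\Omega(\delta^{-2})$ steps for all constant hyperparameters.
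\end{abstract}

\section{Introduction}
Training a neural network means minimizing a non-convex loss $f(w)$ over the weights $w\in\R^n$. A global minimum is out of reach in general, so optimizers are compared by the number of gradients they need to find a \emph{$\delta$-stationary} point, that is, a point with $\norm{\nabla f(w)}\le\delta$. Gradient descent with a constant learning rate needs order $\delta^{-2}$ steps. If the Hessian is Lipschitz continuous as well, the best possible order in high dimension is $\delta^{-7/4}$ \cite{Carmon17,LiLin,Zhou}. The methods known to reach it were designed for that purpose. In practice one runs ADAM \cite{KingmaBa}, shown in Algorithm~\ref{alg}.

Bock and Wei{\ss} \cite{BockWeiss} studied ADAM in batch mode as a discrete dynamical system. They obtained local exponential convergence to a non-degenerate minimum $w_\star$ under the condition
\begin{equation}\label{eq:BW}
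\frac{\alpha}{\epsilon}(1-\beta_1)\norm{\nabla^2f(w_\star)}<2(1+\beta_1).
\end{equation}
This condition involves the unknown minimum, and it says nothing about the way there. One would like to fix the hyperparameters in advance, start anywhere, and know whether ADAM is faster than gradient descent.

We answer this question. Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian, and let $\Delta$ bound the initial gap in function value. For small $\delta$ we give constant hyperparameters for which, up to logarithms, at most order
\[
\Delta L^{1/2}M^{1/4}\delta^{-7/4}
\]
iterates of the whole infinite trajectory fail to be $\delta$-stationary. A lower bound matches this in all four quantities. Under the Polyak--{\L}ojasiewicz inequality the same estimates give global convergence of the weights at an accelerated linear rate.

Section~\ref{sec:setting} describes the setting, earlier work and the idea of the proof. Section~\ref{sec:proof} proves the main theorem, with three lemmas deferred to the appendix. Section~\ref{sec:other} treats other optimizers, Section~\ref{sec:sharp} gives the lower bound, and Section~\ref{sec:conclusion} discusses the limits of the result.

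\section{Energy Analysis under Perturbation}\label{sec:setting}

\subsection{Notation}
Products, quotients and roots of vectors are taken componentwise, so a vector of step sizes acts as a diagonal matrix. We write $\norm\cdot$ for the Euclidean norm and its operator norm, and $\norm\cdot_\infty$ for the maximum norm. When we argue in one fixed coordinate, we omit its index and write $|x|$ and $x\cdot y$. For a sequence $(x_t)$ and a set $J$ of integers we put
\[
\norm x_J^2=\sum_{t\in J}\norm{x_t}^2,\qquad (\partial x)_t=x_t-x_{t-1}.
\]
The letters $C,c$ denote positive absolute constants which may change from line to line, and $\tilde O$ hides powers of logarithms.

The class $\cF(L,M,\Delta)$ consists of all $f\in C^2(\R^n,\R)$, in any dimension $n$, together with a starting point $w_1$, such that for all $x,y$
\begin{equation}\label{eq:class}
\norm{\nabla^2f(x)}\le L,\qquad
\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}_\infty,\qquad
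f(w_1)-\inf f\le\Delta .
\end{equation}
We use the maximum norm because ADAM normalizes each coordinate separately. A Hessian with Euclidean Lipschitz constant $M_2$ satisfies \eqref{eq:class} with $M=\sqrt n\,M_2$. Thus no function of the usual class is excluded, and passing to $M_2$ costs at most a factor $n^{1/8}$ in the leading term of our bound.

\subsection{Related Work}
\begin{algorithm}
\caption{ADAM in batch mode}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\alpha,\epsilon>0$, $\beta_1,\beta_2\in(0,1)$, $w_1\in\R^n$
\STATE $m_0=0$, $v_0=0$
\FOR{$t=1,2,\dots$}
\STATE $g_t=\nabla f(w_t)$
\STATE $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\STATE $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\STATE $w_{t+1}=w_t-\alpha\gamma_t\,m_t/D(v_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}
In Algorithm~\ref{alg} the factor $\gamma_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ is the bias correction in the form of \cite[Section 2]{KingmaBa} and \cite{BockWeiss}. We also allow $\gamma_t\equiv1$. The denominator is either the original $D(v)=\sqrt v+\epsilon$ or the smooth version $D(v)=\sqrt{v+\epsilon^2}$ of \cite{BockWeiss}. Our results hold for all four combinations.

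Global bounds of order $\delta^{-2}$ in batch mode were proved by Barakat and Bianchi \cite{BarakatBianchi}, under a bound on the effective step size, and by Wang et al.\ \cite{Wang}, under a weaker smoothness assumption. For mini-batches see Zhang et al.\ \cite{Zhang}. Ibragimov and Jentzen \cite{Ibragimov} show that bounded trajectories converge on Kurdyka--{\L}ojasiewicz functions if the learning rate decays. Guarantees for non-smooth problems are available with clipping and model averaging \cite{AhnCutkosky} or with randomly scaled learning rates \cite{Liu}. Acceleration has been shown near a non-degenerate minimum \cite{Dereich}, and on convex functions for modified methods \cite{Yu}. We know of no global bound for ADAM on smooth non-convex functions with an exponent below $2$.

Other methods reach the exponent $7/4$ by exploiting negative curvature \cite{Carmon17,Jin}, by restarts \cite{LiLin,Marumo}, by randomized momentum \cite{Hermant}, by specially built restart-free schemes \cite{Ushiyama}, or by a step size rule with a descent test \cite{HeJiang}. Zhou \cite{Zhou} proved the matching lower bound, improving on \cite{Carmon21}.

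Closest to our analysis is the work of Okamura, Marumo and Takeda \cite{Okamura}. They obtain the exponent $7/4$ for a time average of the heavy-ball differential equation, and they ask for the same rate on the trajectory itself. They also point out an obstacle to discretization: with momentum near $1$, the heavy-ball method can fail to converge unless its step size is very small \cite{Goujaud}. We show that the second moment of ADAM removes this obstacle, and we bound the gradient at the iterates themselves.

\subsection{Idea}
We view ADAM as a heavy ball whose mass in each coordinate is proportional to $D(v_t)$. The friction $1-\beta_1$ has order $\delta^{1/4}$, as in \cite{Jin,LiLin,Okamura}. The proof has three steps.

First, we track the energy by the trapezoidal rule, as in \cite{Marumo}. The error is cubic in the step. The second moment bounds every step, so friction absorbs this error.

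Second, the mass can grow by a large factor in one step. In continuous time this would only remove energy. In discrete time it adds energy whenever a component of the momentum changes sign, and friction is far too weak to compensate. This is the main difficulty. We show that over a short time window the gradient is close to a polynomial in $t$ of low degree. By Markov's inequality, each gain is then preceded by a much larger loss in the same coordinate.

Third, over a long window either much energy is dissipated or the iterates barely move. This is the ``improve or localize'' principle of \cite{Jin}. In the second case ADAM is a small perturbation of an autonomous linear system, much as in \cite{BockWeiss}, although no minimum need be near. A Fourier estimate then shows that the gradient is smaller than the velocity by a factor of order $1-\beta_1$. This factor is the acceleration.

\subsection{Preliminaries}
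We use three standard facts. Under \eqref{eq:class} one has $\norm{\nabla f}^2\le2L(f-\inf f)$, and the error bound for the trapezoidal rule gives
\begin{equation}\label{eq:trap}
f(w+s)-f(w)\le\tfrac12\ip{\nabla f(w)+\nabla f(w+s)}{s}+\tfrac{M}{12}\norm s_\infty\norm s^2 .
\end{equation}
Markov's inequality \cite{Borwein} states that a real polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le(2k^2/\ell)\max|P|$ on an interval of length $\ell$. We also need an estimate for linear momentum which allows negative curvature.

\begin{lemma}\label{lem:linear}
Let $0<\theta\le1/2$ and $\beta=1-\theta$, and let $A$ be symmetric with $\norm A\le1$. Put $(\cL x)_t=x_{t+1}-(1+\beta)x_t+\beta x_{t-1}+Ax_t$. Every finitely supported $x:\Z\to\R^n$ satisfies $\norm{\partial x}_\Z\le(2/\theta)\norm{\cL x}_\Z$.
\end{lemma}
\begin{proof}
On the eigenspace of $A$ with eigenvalue $a$, the Fourier symbol of $\cL$ is $\sigma=(1+\beta)(\cos\omega-1)+a+i\theta\sin\omega$. If $\cos\omega\ge0$, then $|\sigma|\ge\theta|\sin\omega|\ge\theta|1-e^{i\omega}|/2$. If $\cos\omega<0$, then $|\sigma|\ge\beta\ge\theta|1-e^{i\omega}|/2$. Parseval's identity gives the claim.
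\end{proof}

\section{Convergence Proof}\label{sec:proof}
For an accuracy $\delta>0$ define
\[
\theta=(M\delta/L^2)^{1/4},\qquad K=\lceil\log_2(1/\theta)\rceil,\qquad\lambda=K^{-26},
\]
and choose the hyperparameters
\begin{equation}\label{eq:hyper}
\beta_1=1-\theta,\qquad\beta_2=1-\theta^3,\qquad
\alpha=\frac LM\,\theta^2,\qquad\epsilon=\frac{L^2}{\lambda M}\,\theta^3 .
\end{equation}
Then $\alpha(1-\beta_1)L/\epsilon=\lambda$, so \eqref{eq:BW} holds at every minimum.

\begin{theorem}\label{thm:main}
\textbf{Accelerated global convergence.}
There are absolute constants $\theta_0,C>0$ with the following property. If $\theta\le\theta_0$, then on every problem in $\cF(L,M,\Delta)$ Algorithm~\ref{alg} with \eqref{eq:hyper} satisfies
\[
\#\{t\ge1:\norm{\nabla f(w_t)}>\delta\}\le
CK^{26}\,\frac{\Delta L^{1/2}M^{1/4}}{\delta^{7/4}}+CK\Big(\frac{L^2}{M\delta}\Big)^{3/4}.
\]
\end{theorem}

From now on $\theta_0$ is taken small enough. In particular $C/K$ and $\theta K^{C}$ are as small as we need.

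\subsection{Normalization}
Replace $f$ by $x\mapsto\lambda M^2L^{-3}\big(f(Lx/M)-\inf f\big)$. The rescaled iterates $Mw_t/L$ are those of ADAM for the new function with $\alpha=\theta^2$ and $\epsilon=\theta^3$. Both Lipschitz constants become $\lambda$, the infimum becomes $0$, the accuracy becomes $\lambda\theta^4$, and the initial value is at most
\[
F=\lambda\Delta M^2/L^3 .
\]
All proofs in this section and in the appendix use these units. Put $\beta=\beta_1$, $f_t=f(w_t)$ and
\[
p_t=-m_t/\theta,\qquad\eta_t=\gamma_t\epsilon/D(v_t),\qquad
s_t=w_{t+1}-w_t,\qquad e_t=\ip{p_t}{s_t},
\]
with $s_0=0$ and $e_0=0$. With $H_t=\int_0^1\nabla^2f(w_t+xs_t)\,dx$ the dynamics reads
\begin{equation}\label{eq:dyn}
p_t=\beta p_{t-1}-g_t,\qquad s_t=\eta_tp_t,\qquad g_{t+1}-g_t=H_ts_t .
\end{equation}

The first lemma splits the change of the step size $\eta_t$ into a slow drift and a drop $\varphi_t$ caused by the current gradient.

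\begin{lemma}\label{lem:steps}
The following statements hold in every coordinate.
\begin{enumerate}
\item[(a)] $\theta^{3/2}\le\gamma_t\le1$, $0<\eta_t\le1$ and $|s_t|\le\theta$. In particular $\norm{s_t}^2\le e_t$.
\item[(b)] For $t\ge2$ we have $\eta_t\le(1+\theta)\eta_{t-1}$ and
\[
\eta_t-\eta_{t-1}=\rho_t\eta_t-\varphi_t,\qquad
0\le\varphi_t\le1,\qquad-2\nu_t\le\rho_t\le\theta/3 .
\]
Here $\varphi_t=0$ if $g_t=0$, and the scalars $\nu_t\in[0,1/t]$ satisfy $\sum_{t\ge2}\nu_t\le K$.
\item[(c)] If $2\le j\le t\le j+1/\theta$, then $\varphi_t|g_j|^2\le C\varphi_j|g_t|^2$.
\end{enumerate}
\end{lemma}

\subsection{The Energy Estimate}
Let $X_t=\ip{p_t}{\varphi_tp_t}$ and $Y_t=\ip{g_t}{\varphi_tg_t}$, with $X_1=Y_1=0$. These measure the loss and the possible gain of energy due to the drop $\varphi_t$. The central lemma bounds the gain.

\begin{lemma}\label{lem:key}
Let $\ell=K^5$ and $t\ge\ell+2$. Then
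\[
Y_t\le CK^{-6}\sum_{j=t-\ell}^{t}\big((\theta+1/j)^2e_j+X_j+Y_j\big).
\]
\end{lemma}

\begin{theorem}\label{thm:energy}
Let $E_t=f_t+e_{t-1}$. For every $t_0\ge1$,
\[
\sup_{t\ge t_0}E_t+\theta\sum_{t\ge t_0}e_t\le CE_{t_0}.
\]
In particular $\sum_{t\ge1}e_t\le CF/\theta$.
\end{theorem}
\begin{proof}
Let $b=\beta/(1+\beta)$, so that $0\le\frac12-b\le\theta/2$. By \eqref{eq:trap}, Lemma~\ref{lem:steps}(a) and $|\ip{g_{t+1}-g_t}{s_t}|\le\lambda e_t$,
\[
f_{t+1}-f_t\le\ip{(1-b)g_t+bg_{t+1}}{s_t}+\lambda\theta e_t .
\]
By \eqref{eq:dyn} we have $(1-b)g_t+bg_{t+1}=b(p_{t-1}-p_{t+1})-\theta p_t$. Therefore $V_t=f_t+b\ip{p_t}{s_{t-1}}$ satisfies
\[
V_{t+1}-V_t\le-(1-\lambda)\theta e_t+b\ip{p_t}{(\eta_t-\eta_{t-1})p_{t-1}},
\]
where the last term is absent for $t=1$. Moreover $V_t=f_t+b\beta e_{t-1}-b\ip{g_t}{s_{t-1}}$ and $\norm{g_t}^2\le2\lambda f_t$. Hence $E_t/3\le V_t\le2E_t$.

In each coordinate,
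\[
\beta\,p_t\cdot p_{t-1}=|p_t|^2+p_t\cdot g_t\ge\tfrac12\big(|p_t|^2-|g_t|^2\big).
\]
Insert the decomposition of Lemma~\ref{lem:steps}(b). The last inequality bounds the term with $\varphi_t$. It also gives $\rho_t\eta_t\,p_t\cdot p_{t-1}\le2\nu_t|g_t|^2$ where $\rho_t<0$. Where $\rho_t\ge0$, this expression is at most $\frac\theta6(\eta_t|p_t|^2+2\eta_{t-1}|p_{t-1}|^2)$. With $\nu_1=0$ we obtain
\begin{equation}\label{eq:V}
V_{t+1}-V_t\le-\big(\tfrac{11}{12}-\lambda\big)\theta e_t+\tfrac16\theta e_{t-1}+2\lambda\nu_tf_t+\tfrac{b}{2\beta}(Y_t-X_t).
\end{equation}

Fix $T\ge t_0$, put $S_T=\max_{t_0\le t\le T+1}E_t$, and let sums run over $t_0\le t\le T$. For $t\le t_0+\ell$ use $Y_t\le\norm{g_t}^2\le2\lambda S_T$. For larger $t$ use Lemma~\ref{lem:key}. Each index lies in at most $\ell+1$ windows, and $\sum e_t/t^2\le2S_T$. Thus
\[
\sum Y_t\le\frac CK\Big(S_T+\theta^2\sum e_t+\sum X_t+\sum Y_t\Big).
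\]
Since $K$ is large, this implies $\sum(Y_t-X_t)\le(C/K)(S_T+\theta\sum e_t)$. Summing \eqref{eq:V} now gives
\[
\tfrac13E_{T+1}+\tfrac12\theta\sum e_t\le3E_{t_0}+CS_T/K .
\]
This holds for every $T\ge t_0$, and $S_T$ is non-decreasing. Hence $S_T\le9E_{t_0}+CS_T/K$, so $S_T\le CE_{t_0}$. The theorem follows as $T\to\infty$.
\end{proof}

\subsection{The Gradient at the Iterates}
Let $T_0=\lceil10K\theta^{-3}\rceil$ with bias correction, and $T_0=0$ without it. In both cases
\begin{equation}\label{eq:gamma}
1-\theta^{10}\le\gamma_t\le1\qquad(t>T_0).
\end{equation}
Put $h=\lceil K/\theta\rceil$ and $B=(K+1)h$. Divide the times $t>T_0$ into consecutive blocks $J^0,J^1,\dots$ of length $B$. For $J=J^k$ with $k\ge1$, let $J^+=J^{k-1}\cup J^k\cup J^{k+1}$. We call $J$ \emph{calm} if
\[
\sum_{t\in J^+}e_t\le\theta^5\qquad\text{and}\qquad\max_{t\in J^+}\norm{v_t}_\infty\le\epsilon^2 .
\]
The block $J^0$ counts as not calm.

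\begin{lemma}\label{lem:calm}
Every calm block $J$ satisfies $\norm g_J^2\le C\theta^2\sum_{t\in J^+}e_t$.
\end{lemma}

\begin{lemma}\label{lem:count}
At most $1+CF\theta^{-6}$ blocks are not calm.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:energy}, at most $CF\theta^{-6}$ blocks violate the first condition. For the second, let $\Psi(v)=\sqrt{v+\epsilon^2}$, so that $D\le2\Psi$. In each coordinate,
\[
\Psi(v_t)-\Psi(\beta_2v_{t-1})\le\frac{\theta^3|g_t|^2}{\Psi(v_t)}\le\frac{2\eta_t|g_t|^2}{\gamma_t}.
\]
Concavity of $\Psi$ and $v/\Psi(v)\ge\Psi(v)-\epsilon$ give $\Psi(\beta_2v)-\epsilon\le(1-\theta^3/2)(\Psi(v)-\epsilon)$. Hence $z_t=\Psi(\norm{v_t}_\infty)/\epsilon-1$ satisfies $z_0=0$ and
\[
z_t\le(1-\theta^3/2)z_{t-1}+2\theta^{-3}\ip{g_t}{\eta_tg_t}/\gamma_t .
\]
It follows that
\[
\sum_{t>T_0}z_t\le4\theta^{-6}\sum_{j\ge1}\frac{(1-\theta^3/2)^{\max(T_0-j,0)}}{\gamma_j}\ip{g_j}{\eta_jg_j}.
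\]
The fraction is at most $2$. Indeed, $\gamma_j\ge1/2$ if $j\ge\theta^{-3}$ or if there is no bias correction. In the remaining case the numerator is at most $e^{-4K}\le\theta^4\le\gamma_j$. Since $\ip{g_j}{\eta_jg_j}\le2e_j+4e_{j-1}$, we obtain $\sum_{t>T_0}z_t\le CF\theta^{-7}$.

If $\norm{v_t}_\infty>\epsilon^2$, then $\norm{v_j}_\infty\ge\epsilon^2/2$ and $z_j\ge1/5$ for $t\le j\le t+B$. So at most $CF\theta^{-7}/B\le CF\theta^{-6}$ blocks violate the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:calm} and Theorem~\ref{thm:energy}, the sum of $\norm{g_t}^2$ over all calm blocks is at most $C\theta F$. These blocks therefore contain at most $C\lambda^{-2}F\theta^{-7}$ times with $\norm{g_t}>\lambda\theta^4$. By Lemma~\ref{lem:count}, the number of times outside calm blocks is at most
\[
T_0+B(1+CF\theta^{-6})\le CK\theta^{-3}+CK^2F\theta^{-7}.
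\]
Finally, $\lambda^{-2}F\theta^{-7}=K^{26}\Delta L^{1/2}M^{1/4}\delta^{-7/4}$ and $\theta^{-3}=(L^2/(M\delta))^{3/4}$.
\end{proof}

\subsection{Convergence of the Weights}
\begin{corollary}\label{cor:PL}
In the setting of Theorem~\ref{thm:main}, assume in addition that $\norm{\nabla f}^2\ge2\mu(f-\inf f)$ and $\theta^2\le\mu/L$. Then $w_t$ converges to a global minimum, and
\[
f(w_t)-\inf f\le C\lambda^{-1}\Delta\,e^{-c\lambda\theta(t-T_1)},\qquad
T_1=T_0+C\Delta M^2L^{-3}\theta^{-7}.
\]
\end{corollary}
Let $\kappa=L/\mu$ and $\theta=\min(\theta_0,\kappa^{-1/2})$. After $T_0+O(\sqrt\kappa\,\Delta M^2/\mu^3)$ steps, the error bound halves every $\tilde O(\sqrt\kappa)$ steps. Neither convexity nor isolated minima are required.
\begin{proof}
In normalized units $\norm{g_t}^2\ge2\lambda\theta^2f_t$. Let $R_k=\theta\sum_{i\ge k}\sum_{t\in J^i}e_t$. If $J^k$ is calm, Lemma~\ref{lem:calm} gives $\sum_{t\in J^k}E_t\le C(R_{k-1}-R_{k+2})/(\lambda\theta)$. Apply Theorem~\ref{thm:energy} at a time which minimizes $E_t$ on $J^k$. With $a=c\lambda\theta B\le1$ this gives
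\[
R_{k+2}+\sup_{t>\max J^k}f_t\le(R_{k-1}-R_{k+2})/a .
\]
In particular $R_{k+2}\le R_{k-1}/(1+a)$. Let $N$ be the number of blocks that are not calm. Using the indices $1,4,7,\dots$ we get $R_k\le CF(1+a)^{N+1-k/3}$ for all $k$.

If $t\in J^k$ and $k\ge N+2$, one of the $N+1$ preceding blocks is calm, so $f_t\le R_{k-N-2}/a$. For earlier times $f_t\le CF$. The stated bound follows because $B(N-1)\le CK^2F\theta^{-7}\le C\Delta M^2L^{-3}\theta^{-7}$. Finally $\norm{s_t}^2\le R_k/\theta$ on $J^k$, so the steps are summable.
\end{proof}

\section{Extension to Other Optimizers}\label{sec:other}

\subsection*{Shared Second Moments}
Some optimizers keep only one second moment for a whole group of weights, see e.g.\ \cite{AdamMini}. Fix a partition of the coordinates. In line 5 of Algorithm~\ref{alg}, replace $g_t^2$ on each group by the squared Euclidean norm of the part of $g_t$ in that group.

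\begin{corollary}\label{cor:group}
Theorem~\ref{thm:main} and Corollary~\ref{cor:PL} hold for this method if $\norm x_\infty$ in \eqref{eq:class} is replaced by the largest Euclidean norm of a group of $x$.
\end{corollary}
\begin{proof}
The quantities $v_t,\eta_t,\rho_t,\varphi_t$ are scalars on each group. In all proofs read ``group'' for ``coordinate'', and read $|x|$ and $x\cdot y$ as the Euclidean norm and inner product of that group. Nothing else changes.
\end{proof}

With a single group, \eqref{eq:class} becomes the usual Euclidean class. On that class every deterministic first-order method needs $c\Delta L^{1/2}M^{1/4}\delta^{-7/4}$ gradients in the worst case, for small $\delta$ \cite{Zhou}. So this variant is optimal among all such methods, up to logarithms.

\subsection*{Gradient Descent, RMSProp, AdaGrad and AdaDelta}
The other four optimizers studied in \cite{BockWeiss} have the form $w_{t+1}=w_t-a_tg_t$. Gradient descent has $a_t=\alpha$. RMSProp has $a_t=\alpha/D(v_t)$, and so has AdaGrad with $v_t=\sum_{j\le t}g_j^2$. AdaDelta has $u_0=0$ and
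\[
a_t=\alpha\sqrt{\frac{u_{t-1}+\epsilon^2}{v_t+\epsilon^2}},\qquad
u_t=\beta_2u_{t-1}+(1-\beta_2)(a_tg_t/\alpha)^2 .
\]

\begin{theorem}\label{thm:nomom}
Let $\delta$ be small in terms of $L,M,\Delta$. For each of these methods and all constant hyperparameters with $\epsilon>0$, there is a problem in $\cF(L,M,\Delta)$ on which none of the first $\Delta L/(16\delta^2)$ iterates is $\delta$-stationary.
\end{theorem}
\begin{proof}
In each coordinate, $a_t$ is a continuous function of the gradients so far. Its value $a_\star$ for zero gradients does not depend on $t$. While the gradient is constant we have $a_t\le a_\star$. For AdaDelta this follows from $u_{t-1}\le v_{t-1}\le v_t$, by induction.

Suppose $a_\star\le2/L$. Take $n=1$, $w_1=0$ and $f'=-2\delta$ on $(-\infty,\Delta/(4\delta)]$. Let $f'$ rise smoothly to $0$ on the next unit interval and stay there. The steps on the slope have length at most $4\delta/L$, which gives the claim.

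Suppose $a_\star>2/L$. Take $f(w)=\frac L2\norm w^2$ and $w_1=\sqrt{2\Delta/(Ln)}\,(1,\dots,1)$. On a fixed time horizon, $a_t\to a_\star$ as $n\to\infty$. For large $n$ we thus have $|1-a_tL|>1$ and $\norm{g_t}\ge\sqrt{2L\Delta}>\delta$ on that horizon.
\end{proof}

\begin{table}[ht]
\centering
\caption{Worst-case number of steps on $\cF(L,M,\Delta)$ with the best constant hyperparameters}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Steps & Reference\\
\hline\hline
Gradient descent, RMSProp, AdaGrad, AdaDelta & $\Omega(\delta^{-2})$ & Theorem~\ref{thm:nomom}\\
\hline
ADAM & $\tilde O(\delta^{-7/4})$ & Theorem~\ref{thm:main}\\
\hline
Any zero-respecting method & $\Omega(\delta^{-7/4})$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\section{Sharpness of the Rate}\label{sec:sharp}
A sequence with $w_1=0$ is \emph{zero-respecting} \cite{Carmon21} if a coordinate of $w_t$ vanishes whenever this coordinate of $g_1,\dots,g_{t-1}$ vanishes. All optimizers above produce such sequences, with arbitrary schedules for their hyperparameters.

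Our class is smaller than the Euclidean class with the same constants, so the theorem of \cite{Zhou} does not apply to it directly. We give a short construction for it. The scalar chain follows \cite{Carmon21}, and the idea of slowing it down by quadratic blocks is from \cite{Zhou}.

\begin{theorem}\label{thm:lower}
If $\delta$ is small in terms of $L,M,\Delta$, there is a problem in $\cF(L,M,\Delta)$ on which every zero-respecting sequence has $\norm{\nabla f(w_t)}>\delta$ for all $t\le c\Delta L^{1/2}M^{1/4}\delta^{-7/4}$.
\end{theorem}
\begin{proof}
Fix a smooth $\Phi:\R\to\R$ with bounded $\Phi''$ and $\Phi'''$ such that $\Phi'\le0$, $\Phi'(0)=0$, $\Phi'=0$ on $[2,\infty)$, and $\Phi'\le-2$ on $(-\infty,-0.1]\cup[0.1,1]$.

Let $x_0=1$ and $x_q=x_{q+1}=0$. We claim that one of the numbers
\[
r_i=2x_i-x_{i-1}-x_{i+1}+\Phi'(x_i),\qquad1\le i\le q,
\]
is at most $-1/2$. If $\min_ix_i\le-0.1$, take a minimizing index. Otherwise take the first $i$ with $x_i<1$. Then $r_i\le2x_i-0.9+\Phi'(x_i)$, which is at most $-0.7$ both for $x_i<0.1$ and for $x_i\ge0.1$.

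Now use variables $y_j$ with $0<j<(q+1)N$. Put $z_j=y_j$ if $N$ divides $j$, and $z_j=\sqrt N\,y_j$ otherwise. Let $z_0=1$, $z_{(q+1)N}=0$, $x_i=z_{iN}$ and
\[
\bar f(y)=\frac N2\sum_{j=1}^{(q+1)N}(z_j-z_{j-1})^2+\sum_{i=1}^q\Phi(x_i).
\]
With starting point $0$, this function lies in $\cF(CN^2,C,C(N+q))$. Let $\tau_j=N(z_j-z_{j-1})$. The $j$-th partial derivative is $\tau_j-\tau_{j+1}+\Phi'(y_j)$ if $N$ divides $j$, and $\sqrt N(\tau_j-\tau_{j+1})$ otherwise.

The numbers $\tau_j$ with $(i-1)N<j\le iN$ have mean $x_i-x_{i-1}$. By the Cauchy--Schwarz inequality they differ from each other by at most $\norm{\nabla\bar f}$. Hence $|r_i|\le3\norm{\nabla\bar f}$, and $\norm{\nabla\bar f}\ge1/6$ whenever $y_{qN}=0$. The $t$-th point of a zero-respecting sequence is supported on the first $t-1$ coordinates. So this gradient bound holds for $t\le qN$.

Finally put $f(w)=7\delta\sigma\bar f(w/\sigma)$ with $\sigma=C\sqrt{\delta/M}$, $N=\lfloor c\sqrt{L\sigma/\delta}\rfloor$ and $q=\lfloor c\Delta/(\delta\sigma)\rfloor$. For small $\delta$ we have $q\ge N\ge1$. Then $f\in\cF(L,M,\Delta)$, and $qN$ has the stated order.
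\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
With constant hyperparameters, ADAM in batch mode reaches small gradients from every starting point at the optimal accelerated rate, up to logarithms. Each moment has its own role in the proof. The first moment provides the acceleration, and the second keeps the steps short enough for the momentum to remain stable on a non-quadratic function.

The result determines an exponent and is not a tuning recipe. The power $K^{26}$ has not been optimized, and $\theta_0$ is very small. The default pair $(0.9,0.999)$ satisfies the relation $1-\beta_2=(1-\beta_1)^3$ in \eqref{eq:hyper}, but $\theta=0.1$ lies outside the range of the proof. The hyperparameters depend on upper bounds for $L$ and $M$. Also, $\epsilon$ has order $\delta^{3/4}$ up to logarithms, so it acts as a real hyperparameter.

We do not treat mini-batches. Nor do we treat values of $\epsilon$ so small that \eqref{eq:BW} fails, where the dynamics is different \cite{Loh}. It would be interesting to know whether some acceleration survives there.

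\appendices
\section{The Step Sizes}
\begin{proof}[Proof of Lemma~\ref{lem:steps}]
We treat the case with bias correction. All bounds on $\gamma_t$ below are trivial for $\gamma_t\equiv1$.

(a) Clearly $\gamma_t\ge\sqrt{1-\beta_2}=\theta^{3/2}$. From $\beta_2\ge\beta(2-\beta)$ and $(2-\beta)^t+\beta^t\ge2$ we get $1-\beta_2^t\le(1-\beta^t)^2$. So $\gamma_t\le1$, and $\eta_t\le1$ because $D\ge\epsilon$. By the Cauchy--Schwarz inequality and $\beta\le\beta_2$,
\[
|m_t|\le\theta\Big(\sum_{k\ge0}\beta^k\Big)^{1/2}\Big(\sum_{k=0}^{t-1}\beta_2^k|g_{t-k}|^2\Big)^{1/2}=\frac{\sqrt{v_t}}\theta .
\]
Thus $|s_t|\le\alpha/\theta=\theta$.

(b) Let $\nu_t=\beta^{t-1}/\sum_{k=0}^{t-1}\beta^k\le1/t$. Then $1-\nu_t=(1-\beta^{t-1})/(1-\beta^t)$. The product of these numbers over $t\ge2$ is $\theta$, so $\sum_{t\ge2}\nu_t\le\ln(1/\theta)\le K$. With $\beta=e^{-2x}$, convexity of $\sinh$ on $[0,\infty)$ gives
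\[
1-\nu_t=\beta^{-1/2}\,\frac{\sinh((t-1)x)}{\sinh(tx)}\le\beta^{-1/2}\,\frac{t-1}t .
\]
Also $1\le(1-\beta_2^t)/(1-\beta_2^{t-1})\le t/(t-1)$. Therefore
\[
1-\nu_t\le\frac{\gamma_t}{\gamma_{t-1}}\le\sqrt{(1-\nu_t)\frac t{t-1}}\le\beta^{-1/4}.
\]
Since $1\le D(v)/D(\beta_2v)\le\beta_2^{-1/2}$, the ratio
\[
k_t=\frac{\gamma_tD(v_{t-1})}{\gamma_{t-1}D(\beta_2v_{t-1})}
\]
lies in $[1-\nu_t,1+\theta/3]$. All claims of (b) follow with $\rho_t=1-1/k_t$ and
\[
\varphi_t=\eta_{t-1}-\frac{\eta_t}{k_t}=\frac{\gamma_t\epsilon}{k_t}\int_{\beta_2v_{t-1}}^{v_t}Q(v)\,dv,\qquad Q=-(1/D)'>0 .
\]

(c) We may assume $j<t$ and $g_j\ne0$, so that $v_j>0$. For both choices of $D$, the function $Q$ is decreasing and satisfies $Q(av)\le a^{-3/2}Q(v)$ for $0<a\le1$. The interval of integration has length $\theta^3|g_t|^2$, and $\beta_2v_{t-1}\ge\beta_2^{t-j}v_j$. Hence
\[
\varphi_t\le C\gamma_t\epsilon\theta^3|g_t|^2Q(v_j),\qquad
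\varphi_j\ge c\gamma_j\epsilon\theta^3|g_j|^2Q(v_j).
\]
Finally $\gamma_t\le\beta^{-(t-j)/4}\gamma_j\le C\gamma_j$.
\end{proof}

\section{The Energy Gain}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $I=\{t-\ell,\dots,t\}$, and denote the sum in the lemma by $U^2$ with $U\ge0$. For $j\in I$ we have $(\theta+1/j)\norm{s_j}\le U$. Since $\theta\ell$ is small, $\beta^\ell\ge1/2$, and $\eta_r\le2\eta_j$ for $j\le r$ in $I$.

\emph{Step 1: freezing the step size.} We show that
\begin{equation}\label{eq:freeze}
\norm{(\eta_t-\eta_j)p_j}\le C\ell^2U\qquad(j\in I).
\end{equation}
Write $\eta_t-\eta_j=\sum_{r=j+1}^t(\rho_r\eta_r-\varphi_r)$. The drift terms satisfy $\norm{\rho_r\eta_rp_j}\le4(\theta+1/j)\norm{s_j}\le4U$.

For the drop $\varphi_r$, fix a coordinate and let $i\in\{j+1,\dots,r\}$ be a time which maximizes $|g_i|$. Then $\varphi_r\le C\varphi_i$. This follows from Lemma~\ref{lem:steps}(c) if $g_i\neq0$, and otherwise $\varphi_r=0$. By \eqref{eq:dyn} we have $|p_j|\le2(|p_i|+\ell|g_i|)$. Since $\varphi_r\le1$,
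\[
|\varphi_rp_j|^2\le C\ell^2\sum_{k\in I}\varphi_k\big(|p_k|^2+|g_k|^2\big).
\]
Summing over the coordinates gives $\norm{\varphi_rp_j}\le C\ell U$. Summing over $r$ proves \eqref{eq:freeze}.

\emph{Step 2: the gradient is almost a polynomial.} Let $H=\nabla^2f(w_t)$. For $t-\ell\le j<t$, Lemma~\ref{lem:steps}(a) gives $\norm{H_j-H}\le\lambda\ell\theta$. With \eqref{eq:freeze} we get
\[
\norm{g_{j+1}-g_j-H\eta_tp_j}\le C\lambda\ell^2U .
\]
Take differences, and use $p_j-p_{j-1}=-g_j-\theta p_{j-1}$ and $\theta\norm{\eta_tp_{j-1}}\le2U$. This gives
\begin{equation}\label{eq:second}
\norm{g_{j+1}-2g_j+g_{j-1}+H\eta_tg_j}\le C\lambda\ell^2U\qquad(t-\ell<j<t).
\end{equation}
Let $d_k$ be the minimum of $\max_{j\in I}\norm{g_j-\pi(j)}$ over all $\R^n$-valued polynomials $\pi$ of degree at most $k$. Then $d_0\le\lambda\ell U/\theta$ by \eqref{eq:dyn}.

Let $\pi$ attain $d_k$. There is a polynomial $\tilde\pi$ of degree at most $k+2$ which agrees with $g$ at the first two points of $I$ and has central second difference $-H\eta_t\pi$. By \eqref{eq:second}, the second differences of $g-\tilde\pi$ have norm at most $\lambda d_k+C\lambda\ell^2U$. Summing twice gives
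\[
d_{k+2}\le\ell^2(\lambda d_k+C\lambda\ell^2U)\le\tfrac12d_k+C\lambda\ell^4U .
\]
Since $2^{-K}\le\theta$, we conclude that $d_{2K}\le C\lambda\ell^4U$.

\emph{Step 3: a gain is preceded by a larger loss.} Let $\pi$ attain $d_{2K}$. In each coordinate put
\[
\Gamma=\max_{j\in I}|g_j|,\qquad a=\max_{j\in I}|g_j-\pi(j)| .
\]
The sum of $a^2$ over all coordinates is at most $(\ell+1)d_{2K}^2\le C\lambda^2\ell^9U^2=CK^{-7}U^2$. So the coordinates with $\Gamma\le8a$ contribute at most $CK^{-7}U^2$ to $Y_t$.

Consider a coordinate with $\Gamma>8a$. Choose $j_\star\in I$ with $|g_{j_\star}|=\Gamma$, and put $u=g_{j_\star}/\Gamma$ and $P=u\cdot\pi$. Then $|P|\le9\Gamma/8$ on $I$. On the real interval $[t-\ell,t]$, Markov's inequality gives $\max|P'|\le8K^{-3}\max|P|$. Every point of this interval is within $1/2$ of $I$. Hence $\max|P|\le2\Gamma$ and $\max|P'|\le16K^{-3}\Gamma$.

Let $N=\lfloor K^3/64\rfloor$. For $j\in I$ with $|j-j_\star|\le N$ we get
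\[
u\cdot g_j\ge\Gamma-2a-\Gamma/4\ge\Gamma/2 .
\]
Choose consecutive times $j_0,\dots,j_0+N$ of this kind. By \eqref{eq:dyn},
\[
u\cdot(\beta^Np_{j_0}-p_{j_0+N})=\sum_{k=1}^N\beta^{N-k}\,u\cdot g_{j_0+k}\ge N\Gamma/4 .
\]
So $|p_j|\ge N\Gamma/8$ for $j=j_0$ or for $j=j_0+N$. For this $j$ we also have $|g_j|\ge\Gamma/2\ge|g_t|/2$, and thus $\varphi_t\le C\varphi_j$ by Lemma~\ref{lem:steps}(c). Therefore
\[
\varphi_t|g_t|^2\le C\varphi_j\Gamma^2\le CK^{-6}\varphi_j|p_j|^2 .
\]
These coordinates contribute at most $CK^{-6}\sum_{j\in I}X_j$ to $Y_t$.
\end{proof}

\section{Calm Blocks}
\begin{proof}[Proof of Lemma~\ref{lem:calm}]
On $J^+$ we have $1/4\le\eta_t\le1$. So $W=\norm p_{J^+}$ satisfies $W^2\le4\sum_{t\in J^+}e_t\le4\theta^5$. For $0\le k\le K$, let $I_k$ be the block $J$ enlarged by $kh$ on both sides, and put $G_k=\norm g_{I_k}$. These intervals and their neighbouring points lie in $J^+$. We prove that
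\begin{equation}\label{eq:halve}
G_k\le\tfrac12G_{k+1}+C\theta W\qquad(0\le k<K).
\end{equation}
Since $G_K\le2W$ by \eqref{eq:dyn} and $2^{-K}\le\theta$, this gives $G_0\le C\theta W$, which is the lemma.

Let $t_\star=\min I_{k+1}$, $\bar\eta=\eta_{t_\star}$ and $H=\nabla^2f(w_{t_\star})$. For $t\in I_{k+1}$,
\[
\norm{H_t-H}\le\lambda\sum_{j\in J^+}\norm{s_j}\le\lambda\sqrt{3B}\,\theta^{5/2}\le\theta^2 .
\]
The recursion for $v$ gives $|\sqrt{v_t}-\sqrt{v_{t_\star}}|\le3B\theta^3\epsilon+\theta^{3/2}G_{k+1}$ in each coordinate. As a function of $\sqrt v$, the quotient $\epsilon/D(v)$ has Lipschitz constant $1/\epsilon=\theta^{-3}$. With \eqref{eq:gamma} we obtain
\[
\norm{\eta_t-\bar\eta}_\infty\le CK^2\theta^2+\theta^{-3/2}G_{k+1}.
\]

Put $x_t=\bar\eta^{1/2}p_t$ and $A=\bar\eta^{1/2}H\bar\eta^{1/2}$, and let $\cL$ be as in Lemma~\ref{lem:linear}. By \eqref{eq:dyn} we have $(\cL x)_t=\bar\eta^{1/2}(H\bar\eta-H_t\eta_t)p_t$. Since $W\le2\theta^{5/2}$,
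\[
\norm{\cL x}_{I_{k+1}}\le\big(2\theta^2+\lambda\theta^{-3/2}G_{k+1}\big)W\le2\theta^2W+2\lambda\theta G_{k+1}.
\]

Choose a cutoff $\chi:\Z\to[0,1]$ with $|\partial\chi|\le C/h$ and $|\partial^2\chi|\le C/h^2$. Let it equal $1$ on $I_k$ and its two neighbouring points, and let it vanish at the end points of $I_{k+1}$ and outside $I_{k+1}$. Then
\[
(\cL(\chi x))_t=\chi_t(\cL x)_t+(\partial\chi)_{t+1}(x_{t+1}-x_{t-1})+\big((\partial\chi)_{t+1}-\beta(\partial\chi)_t\big)x_{t-1}.
\]
From $(\partial p)_t=-g_t-\theta p_{t-1}$ we get $\norm{\partial x}_{I_{k+1}}\le G_{k+1}+\theta W$. Also $1/h\le\theta/K$. Thus
\[
\norm{\cL(\chi x)}_\Z\le C\theta^2W+C\theta G_{k+1}/K .
\]
Lemma~\ref{lem:linear} now yields
\[
G_k\le2\norm{\partial(\chi x)}_\Z+\theta W\le CG_{k+1}/K+C\theta W,
\]
which proves \eqref{eq:halve}.
\end{proof}

\end{document}
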